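# The Iteration Complexity of Level Bundle Methods in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A level bundle method minimizes a convex loss by repeatedly projecting its iterate onto a sublevel set of the cutting-plane model. The standard guarantee is $O(1/\epsilon^2)$ iterations, whereas experiments have long suggested about $d\log(1/\epsilon)$ in dimension $d$. When the optimal value is known, as in interpolating learning problems, we show that the worst-case number of iterations in fixed dimension is $(\log(1/\epsilon))^{d^2/2\pm O(d)}$. Thus convergence is faster than every polynomial rate, but it is not linear, and the exponent grows quadratically with the dimension. When the optimal value is unknown, we prove the same characterization for the method that keeps its level fixed during each phase. For the method that recomputes its level at every step, we prove the same lower bound and an upper bound of $O(\epsilon^{-(1-c_d)})$ with $c_d>0$.

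## 1 Introduction

We study the following problem. A convex loss $f$ with minimum value $f^\star$ is to be minimized over a compact convex set $Q\subset\mathbb R^d$ of diameter at most $D$. At iteration $t$, an oracle returns $f(x_t)$ and a subgradient $g_t$ with $\|g_t\|\le G$. A *level bundle method* chooses a level $\lambda_t$ and sets
$$\hat f_t(x)=\max_{s\le t}\{f(x_s)+\langle g_s,x-x_s\rangle\},\qquad S_t=\{x\in Q:\hat f_t(x)\le\lambda_t\},\qquad x_{t+1}=\Pi_{S_t}(x_t).$$
Norms and projections are Euclidean unless stated otherwise.

Let $U_t=\min_{s\le t}f(x_s)$, $L_t=\min_Q\hat f_t$ and $\Delta_t=U_t-L_t$. Fix $\alpha\in(0,1)$ and put $\beta=\frac12\min\{\alpha,1-\alpha\}$. The iterations are divided into consecutive *phases*: a phase that starts at $i$ lasts as long as $\Delta_t\ge(1-\beta)\Delta_i$. We consider three rules for the level.

- **Polyak:** $\lambda_t=f^\star$.
- **Level:** $\lambda_t=L_t+\alpha\Delta_t$.
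- **Frozen:** $\lambda_t=L_i+\alpha\Delta_i$, where $i$ is the start of the current phase.

The **iteration complexity** $N_{\mathcal A}(\epsilon)$ of a rule $\mathcal A$ is the largest $N$, over all instances, such that $f(x_t)-f^\star>\epsilon$ for every $t\le N$. We write $\Lambda=\log_2(2+GD/\epsilon)$. Multiplicative constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $\alpha$. An $O(d)$ in an exponent hides an absolute constant.

Bundle methods are used for risk minimization [15] and multiple kernel learning [17]. The Polyak rule applies whenever the model can fit the data, so that $f^\star=0$; see [10] for a stochastic relative. For example, if $f$ is the largest hinge loss on a separable sample, it retrieves the worst example and makes the smallest weight change that fits all examples retrieved so far.

### 1.1 Prior Work

1. When $f^\star$ is **known**, the method goes back to Polyak [11] and was recently revisited in [3]. The general guarantee is $(GD/\epsilon)^2$ iterations.

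2. When $f^\star$ is **unknown**, Lemaréchal, Nemirovskii and Nesterov [5] introduced Level and proved an $O((GD/\epsilon)^2)$ bound. Levels that stay fixed during a phase appear in [2, 4], there together with a fixed projection center. It has been observed, without proof, that Level gains a digit of accuracy every few multiples of $d$ iterations [8, 9].

3. For **related methods**, Kelley's method has lower bounds exponential in $d$ [9]. The $\Omega(1/\epsilon)$ bound for regularized bundle methods [12] needs dimension of order $1/\epsilon$, and that paper leaves their observed linear convergence unexplained. Linear rates are known under additional structure, such as piecewise smoothness [6].

4. Projections onto nested convex sets trace **self-contracted** paths, which have bounded length [7, 14]. Sarkar and Sinha [13] extended this to perturbed projections, and Vaze [16] bounded the movement of a proximal update by rewriting it in that form.

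### 1.2 Contributions

1. When $f^\star$ is **known**, we show for every $d\ge2$ that
$$\Omega\big(\Lambda^{(d^2-3d+6)/2}\big)\le N_{\rm Polyak}(\epsilon)\le O\big(\Lambda^{(d^2+5d+2)/2}\big).$$
This identifies the leading term $d^2/2$ of the exponent. No smoothness, growth or polyhedrality condition is assumed.

2. When $f^\star$ is **unknown**, we show that the exponent for Frozen is also $d^2/2\pm O(d)$. The lower bound holds for Level too, so the empirical $d\log(1/\epsilon)$ law fails in the worst case. For Level we also reduce the power of $1/\epsilon$ from $2$ to strictly less than $1$ in every fixed dimension.

## 2 $f^\star$ is known

### 2.1 Upper Bound

> **Theorem 1.** For every $d\ge1$, $\;N_{\rm Polyak}(\epsilon)=O\big(\Lambda^{(d^2+5d+2)/2}\big)$.

The proof rests on the fact that every displacement $x_t-x_r$ is forced by at most $d$ cuts, which we call its certificate. We follow a family of nearly orthogonal displacements while enlarging a time window. Whenever the window grows by a factor of order $\Lambda$, it captures another cut of some certificate, or we make progress toward another orthogonal displacement. Each new displacement lowers by one the possible size of every earlier certificate. So there are at most $d+(d-1)+\dots+1$ cuts to capture.

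**Remark 2.1.** The hidden constant grows rapidly with $d$. Theorem 1 concerns high accuracy in fixed dimension, and does not conflict with the optimality of $1/\epsilon^2$ in high dimension.

### 2.2 Lower Bound

> **Theorem 2.** Let $d\ge2$ and $p_d=(d^2-3d+6)/2$. For every sufficiently small $\epsilon$, there is a $1$-Lipschitz piecewise linear convex $f$ on the unit ball, with $f^\star=0$, on which Polyak started at the origin needs $\Omega(\log^{p_d}(1/\epsilon))$ iterations to reach $f(x_t)\le\epsilon$. The subgradient is unique at each of these iterations.

*Discussion:* A counter with one digit per coordinate gives only about $\Lambda^d$ iterations. The quadratic exponent arises because the method projects from its *last* iterate. Between two ticks of the counter, three extra cuts release the iterate from all constraints of the counter. An entire hard instance of dimension $d-1$ can then be run at a tiny scale, reusing the counter's coordinates.

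## 3 $f^\star$ is unknown

### 3.1 Upper Bounds

> **Theorem 3.** For every $d\ge1$,
> $$N_{\rm Frozen}(\epsilon)=O\big(\Lambda^{(d^2+5d+4)/2}\big),\qquad N_{\rm Level}(\epsilon)=O\big((GD/\epsilon)^{1-c_d}\big),\quad c_d=(4d)^{-d}.$$

For Frozen, the proof of Theorem 1 applies within each phase. For Level, the sets $S_t$ are not nested, but they become nested after rescaling. This bounds the length of the path, and monotonicity of the subgradients then limits the number of iterates on it.

### 3.2 Lower Bound

> **Theorem 4.** For every $d\ge3$, every $\alpha\in(0,1)$ and all sufficiently small $\epsilon/(GD)$, both $N_{\rm Frozen}(\epsilon)$ and $N_{\rm Level}(\epsilon)$ are $\Omega\big(\Lambda^{(d^2-5d+10)/2}\big)$.

## 4 Conclusion

With a known or frozen level, the worst-case iteration complexity in fixed dimension is $\Lambda^{d^2/2\pm O(d)}$. We have not determined the linear term of this exponent. For a level recomputed at every step, our upper and lower bounds do not match, and we do not claim that $c_d$ is sharp.

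## 5 Proof of Theorem 1

**Definition 5.1 (Greedy run).** Let $X$ be a closed convex set of diameter at most $D$. Let $\ell_1,\dots,\ell_N$ be affine functions with gradients of norm at most $G$, and let $S_t=\{x\in X:\ell_s(x)\le0\ \forall s\le t\}$. Points $x_1,\dots,x_{N+1}\in X$ form a *greedy run* if, for all $s,t\le N$,
$$x_{t+1}=\Pi_{S_t}(x_t),\qquad h_t:=\ell_t(x_t)\ge\epsilon,\qquad \ell_s(x_t)\le h_t .$$

Until it reaches accuracy $\epsilon$, Polyak produces a greedy run with $\ell_t(x)=f(x_t)+\langle g_t,x-x_t\rangle-f^\star$. We prove the bound for every greedy run. Replacing $X$ by the convex hull of the iterates changes no projection, so we assume that $X$ is a polytope.

**Lemma 1** ([14]). *Every finite-dimensional normed space has a constant $\Gamma$ with the following property. If $\|p_c-p_b\|\le\|p_c-p_a\|$ for all $0\le a\le b\le c\le T$, then $\sum_{t=1}^T\|p_t-p_{t-1}\|\le\Gamma\|p_T-p_0\|$.*

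Projections are nonexpansive, so
$$\|z-x_t\|\le\|z-x_r\|\qquad(r\le t,\ z\in S_{t-1}).\tag{1}$$
Hence Lemma 1 gives
$$\sum_{s=r}^{t-1}\|x_{s+1}-x_s\|\le\Gamma\|x_t-x_r\|.\tag{2}$$
For $r<t$ we have $\ell_r(x_t)\le0$. Therefore $\epsilon/G\le\|x_t-x_r\|\le D$ and $\epsilon\le h_r\le GD$. Fix the constants
$$\zeta=\frac1{10d^2},\quad \eta=\frac{\zeta}{4d^2},\quad K=d^{d+1},\quad \theta=\frac{\eta}{2d(K+3)},\quad A=\lceil\Gamma/\theta\rceil.$$

**Certificates.** A *term of index* $s\ge1$ is a function $\mu\ell_s$ with $\mu>0$. A term of index $0$ is an affine function that is nonpositive on $X$. For $r<t$, let $\rho=\|x_r-x_t\|$ and $w=(x_r-x_t)/\rho$. A *certificate* for $(r,t)$ is a list of $b\le d$ terms $\phi$, all of index less than $t$, such that
$$\Big\|\sum\nabla\phi-w\Big\|\le(d-b)\zeta,\qquad \phi(x_t)\ge-d^{\,d-b}\rho\ \text{ for each }\phi.\tag{3}$$

Certificates exist. By (1), $v=\max_{z\in S_{t-1}}\langle w,z-x_t\rangle$ lies in $[0,\rho/2]$. Linear programming duality and Carathéodory's theorem express $\langle w,x-x_t\rangle-v$ as a sum of at most $d$ terms of index less than $t$. Each is nonpositive at $x_t$, so each is at least $-\rho/2$ there. For every pair, fix a certificate $\mathcal C(r,t)$ of **minimum size**.

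**Frames.** A *frame* is a tuple $(t;r_1,\dots,r_j)$, with $j\ge0$ and all $r_i<t$, such that
$$|\langle\nabla\phi,w_l\rangle|\le\eta\qquad\text{for all } i<l\text{ and }\phi\in\mathcal C(r_i,t).$$
Here $w_l$ is the unit vector along $x_{r_l}-x_t$. The terms of the frame are those of its $j$ certificates, counted with multiplicity. Its *radius* is $\max_i\|x_{r_i}-x_t\|$, or $0$ if $j=0$.

A *window* is an interval $I\subseteq\{1,\dots,N\}$. A frame *lies in* $I$ if $t$ and all $r_i$ belong to $I$. It is *isolated in* $I$ if, in addition, its radius is at most $\theta\|x_r-x_t\|$ for every $r\in\{1,\dots,N\}\setminus I$.

**Lemma 2.** *Every frame has $j\le d$ and at most $d(d+1)/2$ terms.*

**Lemma 3.** *There is a constant $C=C(d)$ with the following property. Let $P_1<\dots<P_n$ be disjoint windows inside a window $I$, with $n\ge C\Lambda$. Suppose that each $P_a$ has an isolated frame with no term of index in $I\setminus P_a$. Then one of these frames remains a frame when some $r_{j+1}\in I$ is appended.*

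Both lemmas are proved below. Define the *score* of a frame lying in $I$ as
$$\#\{\text{terms with index in }I\}+2j-\mathbf 1[\text{the frame is not isolated in }I].$$
Enlarging $I$ cannot decrease the score. Let $M=\lceil C'\Lambda\rceil$ for a large constant $C'=C'(d)$. We claim that every window of $M^k$ indices has a frame of score at least $k$.

For $k=0$, take $j=0$. For the induction step, split a window $I$ of $M^{k+1}$ indices into $M$ equal pieces, and choose a frame of score at least $k$ in each.

*Case 1: at least half of these frames are not isolated in their pieces.* Their radii lie in $[\epsilon/G,D]$, so $4A+1$ of them have radii within a factor $2$ of each other. Take the middle one in time order, with base $x_t$ and radius $\rho$. The path between $x_t$ and any iterate outside $I$ crosses $2A$ pieces, each of length at least $\rho/2$. By (2), that iterate is at distance at least $A\rho/\Gamma\ge\rho/\theta$. So the frame is isolated in $I$, and its score increases.

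*Case 2: at least half are isolated in their pieces.* If one of these has a term with index in $I$ but outside its own piece, its score increases. Otherwise Lemma 3 extends one of them, which raises its score by at least $2-1$.

This proves the claim. By Lemma 2, no score exceeds $d(d+1)/2+2d$. Hence $N<M^{(d^2+5d+2)/2}$. ∎

**Proof of Lemma 2.** For $i<l$, (3) gives $|\langle w_i,w_l\rangle|\le d\zeta+d\eta\le1/(5d)$. The Gram matrix of any $d+1$ or fewer of the $w_i$ therefore has least eigenvalue at least $4/5$. In particular, $j\le d$.

Fix $i$, and let $E=\operatorname{span}(w_{i+1},\dots,w_j)$ and $b=|\mathcal C(r_i,t)|$. By the eigenvalue bound, $\|\Pi_E\nabla\phi\|\le2d\eta$ for every $\phi\in\mathcal C(r_i,t)$.

Suppose that $b>d-(j-i)$. Minimize $\sum c_\phi$ over $c\ge0$ subject to
$$\Pi_{E^\perp}\sum c_\phi\nabla\phi=\Pi_{E^\perp}\sum\nabla\phi .$$
A basic optimal solution has $b'\le d-(j-i)<b$ nonzero entries, and $\sum c_\phi\le d$. Replacing each $\phi$ by $c_\phi\phi$ changes the sum of the gradients by at most $2d\cdot2d\eta=\zeta$. Also, $c_\phi\phi(x_t)\ge-d^{\,d-b'}\|x_{r_i}-x_t\|$. This is a smaller certificate, a contradiction.

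So $b\le d-(j-i)$. Summing over $i$ completes the proof. ∎

The proof of Lemma 3 needs a counting bound.

**Lemma 4.** *Let $B\ge2$. If $s_1<\dots<s_n$ satisfy $\ell_{s_b}(x_{s_a})\ge-Bh_{s_a}$ for all $a<b$, then $n\le C(d,B)\Lambda$.*

*Proof.* Define vectors and linear functionals on $\mathbb R^{d+1}$ by
$$v_a=\frac{G}{h_{s_a}}(x_{s_a}-x_1,\;D),\qquad F_b(z,\tau)=\frac{\langle\nabla\ell_{s_b},z\rangle}{G}+\frac{\ell_{s_b}(x_1)\,\tau}{GD}.$$
Then $F_b(v_a)=\ell_{s_b}(x_{s_a})/h_{s_a}$ and $\|v_a\|\le2GD/\epsilon$. Each $\ell_s$ vanishes somewhere in $X$, so $\|F_b\|\le2$. Let $V_a$ be the convex hull of the unit ball and $\pm v_1,\dots,\pm v_a$. For $b\ge a$ we have $|F_b|\le B$ on $V_a$.

Split the indices into blocks. A block that starts at $a$ ends just before the first $b$ with $v_b\notin3V_a$. For this $b$, the set $\frac12(v_b+V_a)$ lies in $V_b$ and is disjoint from $V_a$. So $\operatorname{vol}V_b\ge(1+2^{-d-1})\operatorname{vol}V_a$, and there are $O(\Lambda)$ blocks.

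If $b<c$ belong to the block starting at $a$, then $F_b(v_b-v_c)\ge1$. In the norm with unit ball $V_a$, the vectors of this block are thus $1/B$-separated and have norm at most $3$. There are at most $(6B+1)^{d+1}$ of them. ∎

**Proof of Lemma 3.** The sum $\Phi$ of the terms of any certificate has $\|\nabla\Phi\|\le2$. After passing to a constant fraction of the windows and renumbering, we may assume that all frames have the same $j$. We may also assume that, for each $i$, the vectors $\nabla\Phi_{a,i}$ are within $\theta$ of each other. Here $\Phi_{a,i}$ is the sum of the $i$-th certificate of frame $a$.

Let $y_a=x_{t_a}$ be the base of frame $a$, and let $D_{ab}=\|y_a-y_b\|$. By isolation, frames $a$ and $b$ both have radius at most $\theta D_{ab}$. Hence, by (3),
$$\text{each term and each certificate sum of these two frames is at least }-K\theta D_{ab}\text{ at its own base.}\tag{4}$$
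For $a<b$ we have $\Phi_{a,i}(y_b)\le0$, so $\langle\nabla\Phi_{a,i},y_b-y_a\rangle\le K\theta D_{ab}$. It follows that
$$\langle\nabla\Phi_{b,i},y_a-y_b\rangle\ge-(K+1)\theta D_{ab}.\tag{5}$$

Among the terms $\mu\ell_s$ of frame $a$ with $s\in P_a$, let $\mu_a\ell_{s_a}$ have the largest multiplier. If there is none, set $\mu_a=0$ and $s_a=t_a$. Write $z_a=x_{s_a}$ and $H_a=h_{s_a}$. Every term $\phi$ of frame $b$ has its index in $P_b$ or before $I$. Hence
$$\phi(z_a)\le\mu_bH_a.\tag{6}$$

*Step 1: a good pair gives an extension.* Call $a<b$ *good* if $\|z_a-y_a\|\le\theta D_{ab}$ and $\mu_bH_a\le\theta D_{ab}$. For a good pair, (4) and (6) show that every term of frame $b$ satisfies
$$\langle\nabla\phi,z_a-y_b\rangle\le(K+1)\theta D_{ab}.$$
By (5), the sum of these quantities over one certificate is at least $-(K+3)\theta D_{ab}$. So each has absolute value at most
$$d(K+3)\theta D_{ab}=\eta D_{ab}/2\le\eta\|z_a-y_b\|.$$
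Thus $s_a$ can be appended to frame $b$. It remains to show that there are only $O(\Lambda)$ windows if no pair is good.

*Step 2: a monotone lower bound on the multipliers.* Let $\delta_a=\sum_{s\in P_a}\|x_{s+1}-x_s\|$, which lies in $[\epsilon/G,\Gamma D]$. Let $\Sigma_{ab}=\sum_{a<c<b}\delta_c$, which is at most $\Gamma D_{ab}$. Since $\|z_a-y_a\|\le\delta_a$ and no pair is good,
$$\delta_a\le\theta D_{ab}\ \Longrightarrow\ \mu_bH_a>\theta D_{ab}\qquad(a<b).\tag{7}$$
Put $\omega=\epsilon/(2G^2D)$, so that $\delta_a/H_a>\omega$ for all $a$. Define
$$W_b=\max\Big(\{\omega\}\cup\{\Sigma_{ab}/H_a:\ a<b,\ \Sigma_{ab}\ge A\delta_a\}\Big).$$
This sequence is nondecreasing and lies in $[\omega,\Gamma D/\epsilon]$. Since $\theta D_{ab}\ge\Sigma_{ab}/A$, (7) shows that $\mu_b>W_b/A$ whenever $W_b>\omega$. Call $a$ *safe* if $\delta_a/H_a\le W_a$.

*Step 3: few indices are safe.* Let $a$ be safe and $b>a$. Then $W_b\ge\delta_a/H_a>\omega$, so $\delta_a\le A\mu_bH_a$. Together with (7), this gives $\theta D_{ab}\le A\mu_bH_a$.

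Let $\Phi$ be the sum of the certificate containing $\mu_b\ell_{s_b}$. By (4),
$$\Phi(z_a)\ge-K\theta D_{ab}-2(D_{ab}+\delta_a)\ge-(KA+4A/\theta)\,\mu_bH_a .$$
Bounding its other terms by (6) and dividing by $\mu_b>0$, we get
$$\ell_{s_b}(z_a)\ge-(KA+4A/\theta+d)H_a.$$
By Lemma 4, there are $O(\Lambda)$ safe indices.

*Step 4: few indices are unsafe.* Arrange the unsafe indices in $J$ consecutive groups of size $2A$, with fewer than $2A$ left over. Let $m_g$ be the least $\delta_a$ in group $g$, and let $W^{(g)}$ be the value of $W$ at the first index of that group. We claim that
$$W^{(g+2)}\ge\frac{2m_{g+1}}{m_g}\,W^{(g)}.$$
If $2m_{g+1}<m_g$, this follows from monotonicity. Otherwise, let $a$ attain $m_g$ and let $b$ be the first index of group $g+2$. Then $\Sigma_{ab}\ge2Am_{g+1}\ge A\delta_a$. Since $a$ is unsafe, $W_b\ge\Sigma_{ab}/H_a\ge\Sigma_{ab}W_a/\delta_a$, which gives the claim.

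Multiplying over $g$ yields $2^{J-2}m_{J-1}/m_1\le(\Gamma D/(\epsilon\omega))^2$. Hence $J=O(\Lambda)$. ∎

## 6 Proof of Theorem 2

Let $m\ge1$ be an integer. A positive quantity is *moderate* if it lies in $[2^{-Cm},2^{Cm}]$ for a constant $C$ independent of $m$.

**Lemma 5.** *For every $d\ge2$ there exist $N\ge m^{p_d}$, points $x_1=0,x_2,\dots,x_{N+1}$ in the unit ball, affine functions $\ell_1,\dots,\ell_N$ with gradients of norm at most $1$, a unit vector $u$, and a moderate $\mu\le1$, such that for all $t\le N$:*

- **(R1)** *$x_{t+1}$ is the projection of $x_t$ onto $\{x:\ell_s(x)\le0\ \forall s\le t\}$;*
- **(R2)** *$\ell_t(x_t)\ge\mu$, and $\ell_t(x_t)>\ell_s(x_t)$ for all $s\ne t$;*
- **(R3)** *$\langle\nabla\ell_t,u\rangle\le-\mu$.*

Given the lemma, take $f=\max\{0,\ell_1,\dots,\ell_N\}$. Then $f^\star=f(x_{N+1})=0$, and Polyak visits $x_1,\dots,x_N$, where $f\ge\mu$. Choosing $m=\Theta(\log(1/\epsilon))$ with $\mu>\epsilon$ proves Theorem 2. ∎

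We record two consequences of the lemma. The point $x_{N+1}$ satisfies every cut, and every step is a nonnegative combination of the vectors $-\nabla\ell_s$. Hence
$$\ell_t(0)\le1,\qquad\langle u,x_t\rangle\ge0.\tag{8}$$

**Proof of Lemma 5.** We specify each cut as an inequality $p(x)\ge q(x)$. Its *violation* is $q-p$ and its *slack* is $p-q$. All gradients will have moderate norm, and all points will lie in a set of bounded diameter. The points are moved into the unit ball at the end by a translation and a scaling.

For (R2), it suffices to divide the cuts into $O(1)$ ordered classes with the following property.

> **(P)** When a cut is imposed, its violation is moderate and is the unique largest in its class. Moreover, all cuts of earlier classes are satisfied, whether or not they have been imposed yet.

Indeed, let $v\le1$ be a moderate lower bound on these violations. Let $B\ge1$ be a moderate upper bound on all gradient norms and on all violations at the iterates. Multiplying class $i$ by $(v/2B)^i$ gives (R2) and gradients of norm at most $1$. It preserves (R1), and (R3) with a smaller moderate $\mu$.

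*Step 1: a counter.* The construction is in the style of deformed products [1]. It has *digits* $a_1,\dots,a_n$, with $a_0\equiv0$. A *rule of digit* $i$ is an inequality $a_i\ge A(a_{i-1})$, where $A$ is affine with a moderate slope in $(0,1/8]$. Each digit has one *initial rule* and a number of *step rules*.

Suppose the counter with $i-1$ digits visits $T+1$ points. Suppose their last coordinates are $0=u_0<\dots<u_T\le1$, with gaps at least a moderate $\delta\le1$. For $i=1$, take $T=0$ and $\delta=1$. Set
$$\sigma=\frac1{8(T+2)},\qquad\kappa=\frac{\sigma\delta}2,\qquad A_{-1}(z)=\sigma z,\qquad A_k(z)=A_{k-1}(z)+\kappa+\sigma(z-u_k)$$
for $0\le k\le T$. The difference $A_j-A_{j-1}$ at $u_k$ is at least $\kappa$ if $j\le k$, and at most $-\kappa$ if $j>k$. Therefore
$$A_j(u_k)\le A_k(u_k)-\kappa\quad(j\ne k),\qquad\text{with equality for }j=k-1.\tag{9}$$

Let $o_r=2^{-r}\kappa$ for $0\le r<m$, and let $o_m=0$. The new counter visits the states $(k,r)$, $0\le k\le T$, $0\le r\le m$, in lexicographic order. State $(k,r)$ consists of the $k$-th old point together with $a_i=A_k(u_k)-o_r$. The rules are as follows.

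- The initial rule is $a_i\ge A_{-1}(a_{i-1})$.
- At $(k,r)$ with $r<m$, impose $a_i\ge A_k(a_{i-1})-o_{r+1}$, multiplied by the weight $4^{-r}$.
- At $(k,m)$ with $k<T$, impose the next step rule of the old counter.

The new coordinate starts at $0$, stays below $1$, and increases by moderate amounts. So the construction can be iterated. It remains valid if $m$ is replaced by $1$ for some digit. It has two properties.

**(C1)** Each state satisfies the initial rules and all step rules imposed before it, and one of these rules is tight for each digit. This follows from (9). Since slopes are positive, the state is the coordinatewise least solution of these rules. The states are coordinatewise nondecreasing.

**(C2)** When a step rule of digit $i$ is imposed, all rules of later digits hold, and it is the unique most violated step rule of digit $i$. Its violation is moderate. The first claim follows from (9), because later digits are at position $r=m$. For the second, the rules with a different $k$ hold by (9), and so do those with a smaller $r$. Rules with a larger $r$ have weighted violation at most $4^{-r}o_r/4$, whereas the imposed rule has at least $4^{-r}o_r/2$.

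*Step 2: the case $d=2$.* Start at $(-1,-1)$ and impose the two initial rules in order, which leads to the origin. Then run the counter with two digits, for $(m+1)^2-1\ge m^2$ steps.

If a set has a least element, that element is the projection of every point below it. So (C1) gives (R1). Order the classes as follows: the initial rule of digit $1$, that of digit $2$, the step rules of digit $2$, and those of digit $1$. Then (C2) gives (P). Finally, (R3) holds with $u=(1,1)/\sqrt2$.

*Step 3: placing the counter for $d\ge3$.* By induction, take an instance $(x'_t,\ell'_t,u',\mu')$ with $N'$ steps in dimension $d-1$. Take the counter with $d-1$ digits, using $1$ in place of $m$ for the last digit. From now on, $A_k$ and $\kappa$ refer to that digit.

Use coordinates $x=(y,\xi,s,w)\in\mathbb R^{d-3}\times\mathbb R^3$, where
$$y=\tau(a_1,\dots,a_{d-3}),\qquad s=a_{d-2},\qquad w=a_{d-1},\qquad\tau=\frac{\mu'\kappa}{30d}.$$
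All states have $\xi=0$. Add the initial rule $\xi\ge0$, and replace every rule $s\ge A(a_{d-3})$ by $s-\xi\ge A(a_{d-3})$.

Start with $\xi$ and all digits equal to $-1$. Impose $\xi\ge0$, and then the initial rules of digits $1,\dots,d-1$. Each of these projections sets one more coordinate to $0$, so we arrive at the first state.

Let $c$ be a state, and let $x$ satisfy the rules imposed before $c$ is reached. Subtracting the tight rules of (C1) shows that $v=x-c$ satisfies
$$v\ge0\ \text{ coordinatewise},\qquad v_s\ge v_\xi,\qquad v_w\ge\nu\|v\|.\tag{10}$$
Here $\nu=\sigma_{\min}^d/d$ is moderate, and $\sigma_{\min}$ is the least slope of any digit's rule.

Let $b_k$ be the state $(k,0)$ of the last digit. There are $(m+1)^{d-2}$ such states, and the state after $b_k$ is $b_k+\kappa e_w$. By (9), the affine function
$$q_k(x)=w-A_k(s)+\kappa$$
vanishes at $b_k$ and is at least $\kappa$ at every other state.

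*Step 4: an excursion from each $b_k$.* Write $n=\nabla q_k=e_w-\sigma_ke_s$, where $0<\sigma_k\le1/8$. Put $\rho=\nu\tau$ and $\gamma=\rho\tau/100$. Before leaving $b_k$, impose in order the three cuts $\langle n_i,x-z_i\rangle\ge0$ given by
$$\begin{aligned}
n_1&=n+(2+\sigma_k)e_\xi, & z_1&=b_k+\rho(e_s+e_w+e_\xi),\\
n_2&=n-\tfrac14e_\xi+\tfrac\tau2\mathbf 1_y,\qquad & z_2&=z_1+\rho n_2,\\
n_3&=n, & z_3&=z_2+\tfrac\rho4n_3.
\end{aligned}$$
Here $\mathbf 1_y$ is the all-ones vector in the $y$ coordinates. The violations at $b_k,z_1,z_2$ are $3\rho$, $\rho\|n_2\|^2$ and $\rho\|n\|^2/4$, respectively.

Next, let $R$ be a linear isometry from $\mathbb R^{d-1}$ onto the span of $n$, $e_\xi$ and the $y$ axes, with $Ru'=n/\|n\|$. Impose in order the *inner cuts*
$$\gamma\,\ell'_t\big(R^\top(x-z_3)/\gamma\big)\le0,$$
with intended iterates $z_3+\gamma Rx'_t$. Then resume the counter. All points of the excursion lie within $4\rho$ of $b_k$.

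The table gives lower bounds on the change of slack from $b_k$. It applies to every rule, imposed or not, and uses only that slopes lie in $(0,1/8]$.

| Rule | at $z_1$ | at $z_2$ | at $z_3$ |
|---|---|---|---|
| $\xi\ge0$ | $\rho$ | $3\rho/4$ | $3\rho/4$ |
| digits $1,\dots,d-3$ | $0$ | $7\rho/16$ | $7\rho/16$ |
| digit $d-2$ | $0$ | $\rho/16$ | $\rho/32$ |
| digit $d-1$ | $7\rho/8$ | $\rho$ | $\rho$ |

We also have $\langle n_1,n_2\rangle\ge15/32$ and $\langle n_1,n_3\rangle=\langle n_2,n_3\rangle\ge1$. So the first extra cut holds at $z_2$, and the first two have slack at least $\rho/4$ at $z_3$.

These two cuts and all unweighted rules have gradients of norm at most $3/\tau$. Moving by at most $\gamma$ therefore changes their slack by less than $\rho/32$. The third extra cut holds at the inner iterates by (8). We conclude:

**(E1)** At each point of an excursion, every rule has at least the slack it has at $b_k$, and all cuts imposed earlier in that excursion hold.

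*Step 5: excursions do not interfere.* Let $x$ be a state other than $b_k$, or a point of another excursion. Then
$$\langle n,x-z_i\rangle=q_k(x)-q_k(z_i)\ge\kappa-9\rho\ge\kappa/2.$$
The $(y,\xi)$ part of $x-z_i$ has norm at most $\tau\sqrt d+8\rho\le4d\tau$. Hence $\langle n_i,x-z_i\rangle\ge\kappa/2-12d\tau>0$.

Moreover, $R^\top(x-z_3)=cu'+e$ with $c\ge\kappa/3$ and $\|e\|\le4d\tau$. By (8) and (R3), each inner cut has value at most $\gamma-\mu'\kappa/3+4d\tau<0$ at $x$. We conclude:

**(E2)** All cuts of the excursion from $b_k$ hold at every other state and throughout every other excursion.

*Step 6: verification.* By (C1), (E1) and (E2), each intended iterate satisfies all cuts imposed so far. To obtain (R1), we check that it is the nearest such point.

- A step from one state to the next is a projection by the first part of (10).
- For the step to $z_1$, we have $z_1-b_k=\rho n_1+\rho(1+\sigma_k)(e_s-e_\xi)$. The new cut and the second part of (10) give $\langle z_1-b_k,x-z_1\rangle\ge0$ for every feasible $x$.
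- The points $z_2$ and $z_3$ are projections onto the newest cut alone. The inner iterates are projections onto the inner cuts imposed so far in this excursion.
- Let $p$ be the last point of the excursion, and let $c=b_k+\kappa e_w$. For feasible $x$ and $v=x-c$, the third part of (10) gives $\langle c-p,v\rangle\ge\kappa v_w-4\rho\|v\|\ge0$.

For (P), order the classes as follows:

1. the initial rules, one per class, in the order imposed;
2. the first, the second and the third extra cuts of all excursions, as three classes;
3. all inner cuts;
4. the step rules of digits $d-1,d-2,\dots,1$, one class per digit.

Property (P) is immediate for the initial rules. For the extra and inner cuts it follows from (E1), (E2) and the inductive (R2). For the step rules of digits $1,\dots,d-2$ it follows from (C2) and (E2). A step rule of digit $d-1$ is imposed at the end of an excursion, where its violation is at least $\kappa-5\rho$. There, the other rules of that digit hold by (9) and (E1), and all earlier classes hold by (E1) and (E2).

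For (R3), let $\chi=\mu'/20$ and normalize the vector $e_w+\chi(\tau\mathbf 1_y+e_s+\frac12e_\xi)$. Along this vector, slack increases at rate at least $3\chi/8$ for unweighted rules, $1-6\chi$ for extra cuts, and $\mu'/2-2\chi$ for inner cuts. All these rates are moderate.

Finally, $N\ge m^{d-2}N'$, and $p_d=p_{d-1}+d-2$. ∎

## 7 Proof of Theorem 3

Suppose that $f(x_t)-f^\star>\epsilon$ for all $t\le N$, and end the last phase at $N$. Then $\epsilon<\Delta_t\le GD$. The initial gaps of the phases decrease geometrically, so there are $O(\Lambda)$ phases.

Fix a phase $[i,j]$. For $t\in[i,j]$, both $L_j-L_t$ and $U_t-U_j$ are at most $\Delta_t-\Delta_j$. So $L_t+\alpha\Delta_t$ exceeds $L_j$ by at least $\Delta_j-(1-\alpha)\Delta_t$, and falls short of $U_j$ by at least $\Delta_j-\alpha\Delta_t$. For both rules, this gives
$$L_j+\beta\Delta_i\le\lambda_t\le U_j-\beta\Delta_i.\tag{11}$$

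**Frozen.** By (11), the iterates $x_{i+1},\dots,x_{j+1}$ form a greedy run in $X=S_i$. Its cuts are $f(x_t)+\langle g_t,x-x_t\rangle-\lambda_i$, and $h_t\ge\beta\epsilon$. Apply the bound of Section 5 and sum over the phases.

**Level.** We use two lemmas, proved at the end of the section.

**Lemma 6** ([13]; see also [16, Lemma 3]). *Let $K_0\supseteq K_1\supseteq\cdots$ be nonempty closed convex sets in $\mathbb R^d$ of diameter at most $D$. If $z_0\in K_0$ and $z_t=\Pi_{K_t}(z_{t-1}-e_t)$, then $\sum\|z_t-z_{t-1}\|=O(D+\sum\|e_t\|)$.*

**Lemma 7.** *Let $(x_t,g_t)$, $t\le N$, be pairs of vectors in $\mathbb R^d$ with $\|g_t\|\le1$ and $\langle g_t-g_s,x_t-x_s\rangle\ge1$ for all $s\ne t$. If $\sum\|x_{t+1}-x_t\|\le L$ and $L\ge1$, then $N=O(L^{1-c_d})$.*

We first write the update as a perturbed nested projection, as is done for the proximal update in [16]. Put the origin at a minimizer of $\hat f_j$ over $Q$. Define
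$$m_t=\lambda_t-L_j,\qquad \gamma_i=1,\qquad \gamma_t=\gamma_{t-1}\min\{1,m_{t-1}/m_t\}.$$
The total variation of $m_t$ over the phase is at most $\Delta_i-\Delta_j\le\beta\Delta_i$. Together with (11), this gives $\gamma_j\ge1/e$.

Let $x\in S_t$ and $\kappa=\gamma_t/\gamma_{t-1}$. Convexity gives $\hat f_{t-1}(\kappa x)\le L_j+\kappa m_t\le\lambda_{t-1}$. Thus the sets $K_t=\gamma_tS_t$ are nested. The points $z_t=\gamma_tx_{t+1}$ satisfy
$$z_t=\Pi_{K_t}(z_{t-1}-e_t),\qquad e_t=(\gamma_{t-1}-\gamma_t)x_t,\qquad\sum\|e_t\|\le D.$$
Since $\gamma_t(x_{t+1}-x_t)=z_t-z_{t-1}+e_t$, Lemma 6 shows that the path of the phase has length $O(D)$.

For $i\le s<t\le j$, convexity and (11) give
$$\langle g_t-g_s,x_t-x_s\rangle\ge f(x_t)-f(x_s)-\langle g_s,x_t-x_s\rangle\ge U_j-\lambda_{t-1}\ge\beta\Delta_i.$$
After rescaling, Lemma 7 bounds the number of iterations in the phase by $O((GD/\Delta_i)^{1-c_d})$. The sum over phases is geometric, which proves the theorem. ∎

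**Proof of Lemma 6.** For $s\le t$ we have $\|z_s-z_t\|\le\|z_{s-1}-z_t\|+\|e_s\|$. So the points $(z_t,\sum_{r\le t}\|e_r\|)$ satisfy the hypothesis of Lemma 1 in the norm $\|z\|+|\tau|$ on $\mathbb R^d\times\mathbb R$. ∎

**Proof of Lemma 7.** For $\rho\ge1$, let $N_k(\rho)$ be the largest $N$ for which such a sequence exists in $\mathbb R^k$ with path length at most $\rho N$. Then $N_0(\rho)=1$. Put $n=N_{k-1}(8\rho)+1$ and $\Theta=4\rho n$.

Take such a sequence in $\mathbb R^k$ with $N\ge n$, and split it into blocks of $n$ consecutive pairs. At least $N/(4n)$ blocks have path length at most $\Theta$.

In each of these blocks, the convex hull of the $g_t$ has width greater than $1/(2\Theta)$ in every direction. Otherwise, projecting out that direction would change each inner product by at most $1/2$. Doubling the $x_t$ would then contradict the choice of $n$. By John's theorem, each hull contains a ball of radius $r=1/(4k\Theta)$. By a volume count, a single ball of radius $r/2$, with center $g^*$, lies in at least $(r/2)^kN/(4n)$ of the hulls.

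Take two of these blocks, whose first points differ by $Re$ with $\|e\|=1$. Choose $s$ in the first with $\langle g_s-g^*,e\rangle\ge r/2$, and $t$ in the second with $\langle g_t-g^*,e\rangle\le0$. Then
$$0\le\langle g_t-g_s,x_t-x_s\rangle\le-rR/2+4\Theta.$$
So all points of these blocks lie in a ball of radius $O(\Theta^2)$. They are $1/2$-separated, hence $(r/2)^kN/4=O(\Theta^{2k})$, that is, $N=O(\Theta^{3k})$.

Consequently, $\rho N_k(\rho)=O\big((\rho N_{k-1}(8\rho))^{3k+1}\big)$. Since $\prod_{k\le d}(3k+1)\le(4d)^d$, we obtain $\rho N_d(\rho)=O(\rho^{1/c_d})$. Taking $\rho=\max\{1,L/N\}$ gives the lemma. ∎

## 8 Proof of Theorem 4

Take the instance of Lemma 5 in dimension $d-1$. Put $K=1/(1-\alpha)$ and $R=(2+K)/\mu$, and define
$$Q=\{x:\|x\|\le R\}\times[-(1-\alpha),\alpha],\qquad f(x,z)=\max\Big\{-\mu z,\ \max_t\ell_t(x)+Kz\Big\}.$$
By (8) and (R3), $\ell_t(Ru)+K\alpha\le-1$. Hence $f^\star=f(Ru,\alpha)=-\alpha\mu$.

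Start at $(0,-(1-\alpha))$. By (8), the piece $-\mu z$ is the unique maximum there. So $U_1=(1-\alpha)\mu$, $L_1=f^\star$ and $\lambda_1=0$, and the next iterate is $(x_1,0)$.

Suppose the method is at $(x_t,0)$ with $t\le N$. By (R2), the oracle returns the cut $\ell_t(x)+Kz$, and the function value is at least $\mu>U_1$. Neither bound changes, so the level remains $0$ under both rules. Every feasible point has $z\ge0$, and therefore satisfies $\ell_s(x)\le0$ for all $s\le t$. By (R1), the next iterate is $(x_{t+1},0)$.

Thus the error is at least $\mu$ for $N\ge m^{p_{d-1}}$ iterations. The Lipschitz constant, the diameter and $\mu$ are all moderate. After rescaling to the given $G$ and $D$, we may take $m=\Theta(\Lambda)$. Since $p_{d-1}=(d^2-5d+10)/2$, the theorem follows. ∎
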